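# On Inequality and Hubs in a Centrality Maximization Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the centrality maximization game of Castaldo, Catalano, Como and Fagnani, each of $n$ nodes places $m$ out-links so as to maximize its own Bonacich (PageRank) centrality, with discount factor $\beta$. For $m\le2$, every strongly connected Nash equilibrium with more than five nodes gives identical players identical centralities. We ask how unequal a strongly connected equilibrium can be for larger $m$. For every $m\ge3$ and $\varepsilon>0$, if $\beta$ is close enough to one, there are arbitrarily large strict ones in which a node has $n^{1-\varepsilon}$ times the average centrality. For fixed $\beta$ and $m\to\infty$, the best exponent $\gamma$ in a bound $O(n^{-\gamma})$ on the largest centrality is asymptotic to $2\log(1/\beta)/\log m$. For large $m$, unbounded inequality sets in when $\beta$ is of order $m^{-1/2}$. Finally, for fixed $\beta$ and large $m$, the largest possible in-degree in these equilibria is of order $m^3$, and the smallest possible fraction of reciprocated links is of order $1/m$.

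## 1. Introduction

The centrality measure of Bonacich (1987), in the normalized form known as PageRank (Brin and Page (1998)), divides one unit of importance among the nodes of a network. A node can change its share by moving its out-links (Avrachenkov and Litvak (2006)). When all nodes do so, they play a constant-sum network formation game. All outcomes then have the same total utility, and they differ in how it is distributed.

Games of this kind were studied by Hopcroft and Sheldon (2008), Chen et al. (2009) and Cominetti et al. (2018). Castaldo et al. (2020) considered the version in which every node has exactly $m$ out-links. By their classification, the strongly connected equilibria for $m\le2$ are the 2-clique, the rings, and one exceptional graph on five nodes, the *Butterfly*. Only the Butterfly has one-way links, a hub, and unequal centralities.

Catalano et al. (2025) treated arbitrary out-degrees. They gave necessary conditions for equilibrium, studied the maximizers of the potential, and proved a locality property: a node gains nothing by linking beyond in-distance $m$. Both papers conclude that the game favors undirected and loosely connected networks. On undirected networks PageRank is controlled by the degree (Henning et al. (2024)), which suggests that equilibria should be nearly egalitarian. This would contrast with games based on unnormalized centralities, whose equilibria have a core and a periphery (Arieli et al. (2026)).

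In this paper we ask whether the inequality seen in the Butterfly can accumulate. How much centrality, and how many in-links, can one of many identical players collect in a strongly connected equilibrium? Strong connectivity excludes a trivial answer, since nodes without in-links are indifferent among their actions and may all point to the same node. To our knowledge the question has not been considered before. The locality property bounds in-degrees by $m+m^2+\dots+m^m$, but it does not decide whether centralities stay comparable to their average.

We show that they need not, as soon as $m\ge3$. A variant of the Butterfly acts on the random walk as a pump, and many pumps can be put in series in a strict equilibrium. There is, however, a limit to this effect. The largest possible in-degree is of order $m^3$, and over many steps the walk can concentrate mass only by a factor of order $\sqrt m$ per step. A second construction attains this rate. Together these facts give the asymptotic exponent of the largest centrality and the order of the critical discount factor.

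Section 2 defines the game and Section 3 recalls the description of best responses. The results are stated in Section 4 and proved in Section 5. Section 6 lists some open problems.

## 2. The model

Let $\mathcal V=\{1,\dots,n\}$. In a *configuration*, every node $s$ chooses a set $N_s\subseteq\mathcal V\setminus\{s\}$ of $m$ out-neighbors. We identify the configuration with the resulting directed graph and write $s\to j$ for $j\in N_s$. The link $s\to j$ is *reciprocated* if $j\to s$, and *one-way* otherwise. A pair of opposite links is an *undirected edge*. A *non-neighbor* of $s$ is a node outside $N_s\cup\{s\}$.

Put $R_{ij}=1/m$ if $i\to j$, and $R_{ij}=0$ otherwise. Given $\beta\in(0,1)$ and a positive probability vector $\eta$, the utility of $s$ in the game $\Gamma(\mathcal V,\beta,\eta,m)$ is the entry $\pi_s$ of
$$\pi=(1-\beta)(I-\beta R^\top)^{-1}\eta .$$
A configuration is a *(Nash) equilibrium* if every node plays a best response. It is *strict* if these best responses are unique. Strict equilibria are absorbing states of the best response dynamics.

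Equilibria do not depend on $\eta$, by Lemma 2 below. Since we are interested in the inequality created by the links, **we take $\eta$ uniform throughout**. We write $\pi_{\max}=\max_s\pi_s$. The average centrality is $1/n$.

**Definition 1.** The exponent $\gamma(\beta,m)$ is the supremum of those $\gamma\in[0,1]$ for which $n^\gamma\pi_{\max}$ is bounded over all strongly connected equilibria of all sizes $n$.

The classification of Castaldo et al. (2020) gives $\gamma(\beta,1)=\gamma(\beta,2)=1$ for every $\beta$.

## 3. Preliminaries

Give every link the weight $t=\beta/m$, and every walk the product of the weights of its links. Let $G(j,s)$ be the total weight of the walks from $j$ to $s$. Let $h(j,s)$ be the total weight of those that visit $s$ only at their end. We call $h(j,s)$ the *value* of $j$ for $s$. It equals $\mathbb E_j[\beta^{T_s}]$, where $T_s$ is the hitting time of $s$ for the random walk with transition matrix $R$.

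By the strong Markov property,
$$G(j,s)=h(j,s)G(s,s),\qquad h(j,s)\ge h(j,i)\,h(i,s),\tag{1}$$
with equality in the second relation if every walk from $j$ to $s$ visits $i$. We also use these notions on infinite graphs, and we use $h$ at $\beta=1$, where it is a hitting probability.

The *margin* of a node $s$ is
$$\delta(s)=\min_{j\in N_s}h(j,s)-\sup_{j\notin N_s\cup\{s\}}h(j,s).$$
The following criterion is known in several forms; see Avrachenkov and Litvak (2006), Hopcroft and Sheldon (2008) and Castaldo et al. (2020).

**Lemma 2.** *Node $s$ plays a best response if and only if $\delta(s)\ge0$. It plays its unique best response if and only if $\delta(s)>0$.*

**Proof.** By (1) and a decomposition at the returns to $s$,
$$\pi_s=\frac{(1-\beta)\sum_j\eta_jh(j,s)}{1-t\sum_{j\in N_s}h(j,s)},$$
and $h(\cdot,s)$ does not depend on $N_s$. ∎

Finally, let $S_\ell(w)=\sum_j(R^\ell)_{jw}$. This is $m^{-\ell}$ times the number of walks of length $\ell$ ending at $w$. We have $S_\ell(w)\le n$ and
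$$n\pi_w=(1-\beta)\sum_jG(j,w)=(1-\beta)\sum_{\ell\ge0}\beta^\ell S_\ell(w).\tag{2}$$

## 4. Main results

In the existence statements below, the graphs may depend on $\beta$.

### 4.1 The largest centrality

Three links per node are enough for extreme inequality.

**Theorem 3.** *For every $m\ge3$ and $\varepsilon\in(0,1)$ there is $\beta_0<1$ such that, for every $\beta\in(\beta_0,1)$, there are arbitrarily large strongly connected strict equilibria with $\pi_{\max}\ge n^{-\varepsilon}$. In particular, $\gamma(\beta,m)\to0$ as $\beta\to1$.*

The next theorem limits the inequality for all values of the parameters.

**Theorem 4.** *Let $\lambda=3\sqrt m/(1-\beta)$, and let $\gamma\in(0,1]$ satisfy $\beta\lambda^\gamma<1$. In every strongly connected equilibrium,*
$$\pi_{\max}\le\frac{1-\beta}{1-\beta\lambda^\gamma}\left(\frac{m^{3/2}}{n}\right)^{\gamma}.$$

The factor $\sqrt m$ in $\lambda$ is optimal, even for strict equilibria.

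**Theorem 5.** *For every $p\in(0,1)$ there are $c>0$ and $m_0$ with the following property. If $m\ge m_0$ and $cp\beta\sqrt m>1$, then there are $c'>0$ and arbitrarily large strongly connected strict equilibria with*
$$\pi_{\max}\ge c'n^{-\gamma},\qquad \gamma=\frac{\log(1/(p\beta))}{\log(c\sqrt m)}<1 .$$

**Corollary 6.**

1. *For every fixed $\beta\in(0,1)$, as $m\to\infty$,*
$$\gamma(\beta,m)=(2+o(1))\,\frac{\log(1/\beta)}{\log m}.$$
2. *If $\beta\le1/(7\sqrt m)$, every strongly connected equilibrium has $n\pi_{\max}\le2m^{3/2}$. There is an absolute constant $C$ such that $\gamma(\beta,m)<1$ whenever $C/\sqrt m<\beta<1$.*

### 4.2 In-degrees and reciprocity

**Theorem 7.** *In every strongly connected equilibrium, all in-degrees are at most*
$$m+m^2+\frac{m^3}{1-\beta},$$
*and at least a fraction $1/m$ of the links is reciprocated. Conversely, there are absolute constants $c,C,m_0>0$ such that, for all $m\ge m_0$ and $\beta\in(0,1)$:*

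1. *some strongly connected strict equilibrium has at most a fraction $C/m$ of its links reciprocated;*
2. *some strongly connected equilibrium has a node of in-degree at least $cm^3$.*

The equilibrium that we construct for item 2 is not strict. Like the center of the Butterfly, its hubs have several best responses.

## 5. Proofs of the results

Subsection 5.1 proves the bounds that hold in all strongly connected equilibria. Subsection 5.2 shows how to turn infinite tree-like equilibria into finite ones. Subsections 5.3 and 5.4 contain the two constructions.

### 5.1 The upper bounds

Fix a strongly connected equilibrium. Put $\kappa=1/(1-\beta)$ and $\theta_s=\min_{j\in N_s}h(j,s)$. By Lemma 2, $\theta_s$ is the $m$-th largest of the values $h(j,s)$, $j\ne s$, and $s$ links to every other node of value greater than $\theta_s$.

Call $s$ *saturated* if $\theta_s\ge t$. Every in-neighbor of $s$ has value at least $t$. Hence an unsaturated node reciprocates all its in-links, and its in-degree is at most $m$.

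**Lemma 8.** *For all nodes $u,s$ we have $\theta_s\ge\theta_uh(u,s)$ and $\theta_s\ge t^3$.*

**Proof.** By (1), the $m+1$ nodes of $N_u\cup\{u\}$ have value at least $\theta_uh(u,s)$ for $s$. At least $m$ of them differ from $s$, which gives the first inequality.

For the second, we may assume $\theta_s<t^2$. Then some node is at distance more than two to $s$. By strong connectivity, some node $u$ is at distance exactly two to $s$. Since $h(u,s)\ge t^2>\theta_s$, we have $s\to u$. This link is one-way, so $u$ is saturated. The first inequality now gives $\theta_s\ge t\cdot t^2$. ∎

**Proof of the first assertion of Theorem 7.** The walks of length at least $r$ starting at $w$ have total weight $\kappa\beta^r$. Therefore
$$\sum_{s:\ \mathrm{dist}(w,s)\ge r}h(w,s)\le\kappa\beta^r.\tag{3}$$
If $s\to w$, then $h(w,s)\ge\theta_s$. Counting separately the nodes at distance less than $r$ from $w$, we get
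$$\#\{s:\ s\to w,\ \theta_s\ge t^r\}\le\sum_{i=1}^{r-1}m^i+\kappa m^r\le r\kappa m^r.\tag{4}$$
By Lemma 8, the case $r=3$ bounds the in-degree of $w$.

Next, $N_s$ contains a node $j$ maximizing $h(j,s)$ over $j\ne s$, and this maximum is positive. If $j$ did not link to $s$, its value would be at most $\beta$ times the maximum. So every node has a reciprocated out-link. ∎

**Proof of Theorem 4.** Let $S_\ell=\max_wS_\ell(w)$. For $\ell\ge4$ we split the sum
$$S_\ell(w)=\frac1m\sum_{s\to w}S_{\ell-1}(s)$$
into three parts, and use (4) for each.

(i) The saturated nodes $s$ contribute at most $\kappa S_{\ell-1}$.

(ii) A node with $t^2\le\theta_s<t$ has in-degree at most $m$, so $S_{\ell-1}(s)\le S_{\ell-2}$. These nodes contribute at most $2\kappa mS_{\ell-2}$.

(iii) Let $\theta_s<t^2$. By Lemma 8, $s$ and all its in-neighbors are unsaturated. Hence $\sum_u(R^2)_{us}=S_2(s)\le1$. Write
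$$S_{\ell-1}(s)=\sum_uS_{\ell-3}(u)(R^2)_{us}.$$
The terms with $u$ unsaturated add up to at most $S_{\ell-4}$. Over all $s$, they contribute at most $3\kappa m^2S_{\ell-4}$.

A saturated $u$ with $(R^2)_{us}>0$ differs from $s$ and has $h(u,s)\ge t^2>\theta_s$. So there are at most $m$ such nodes. By Lemma 8, each satisfies
$$h(w,s)\ge\theta_s\ge t\,h(u,s)\ge t\beta^2(R^2)_{us}.$$
It follows that
$$\sum_{u\text{ saturated}}(R^2)_{us}\le\min\{1,\ m^2\beta^{-3}h(w,s)\}.$$
By (3) with $r=3$, the right side sums over $s\ne w$ to at most $m+m^2+\kappa m^2\le3\kappa m^2$. The saturated $u$ therefore contribute at most $3\kappa mS_{\ell-3}$.

Altogether,
$$S_\ell\le\kappa\left(S_{\ell-1}+2mS_{\ell-2}+3mS_{\ell-3}+3m^2S_{\ell-4}\right).\tag{5}$$
We have $S_0=1$ and $S_1\le3\kappa m^2$. The same splitting gives
$$S_2\le\kappa S_1+3\kappa m^2\le6\kappa^2m^2,\qquad S_3\le\kappa S_2+2\kappa mS_1+3\kappa m^2\le15\kappa^3m^3.$$
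Thus $S_\ell\le m^{3/2}\lambda^\ell$ for $\ell\le3$. Since $\frac13+\frac29+\frac19+\frac1{27}<1$, inequality (5) extends this bound to all $\ell$. Finally,
$$S_\ell/n\le\min\{1,\ m^{3/2}\lambda^\ell/n\}\le(m^{3/2}\lambda^\ell/n)^\gamma,$$
and we conclude by (2). ∎

### 5.2 From infinite to finite equilibria

A *block* is a finite strongly connected simple directed graph with at least two vertices, which we call *slots*. A *scheme* consists of a set of nodes, a family of blocks, and an assignment of every slot to a node. Unless stated otherwise, the out-degrees of the slots assigned to each node add up to $m$.

Merging the slots of each node gives the *graph of the scheme*, which may have loops and multiple links. The *incidence graph* is the bipartite multigraph on nodes and blocks with one edge for each slot. If it is connected, the graph of the scheme is strongly connected.

Every covering graph of the incidence graph defines a new scheme, called a *cover*. The *girth* of a cover is that of its incidence graph. The *universal cover* is taken component by component, so that its incidence graph is a forest. Walks ending at a node lift uniquely, hence **passing to a cover preserves $S_\ell(w)$**.

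The first two items below are standard facts on free groups and coverings (see Biggs (1988) for the first). We include the short proofs.

**Lemma 9.** *Consider a finite scheme whose incidence graph has degrees at most $\Delta$, and let $\ell\ge1$.*

1. *It has a cover of girth greater than $4\ell$ whose number of sheets depends only on $\Delta$ and $\ell$.*
2. *If it is connected, it has a finite connected cover of girth greater than $4\ell$ in which every automorphism fixing a node $w$ lifts to an automorphism fixing any prescribed lift of $w$.*
3. *The graph of a connected cover of girth greater than $4\ell$ is simple. Let $j,s$ be nodes of this cover, let $\tilde s$ be a lift of $s$ to the universal cover, and let $\tilde j$ be a lift of $j$ closest to $\tilde s$ in the incidence tree. Then*
$$|G(j,s)-G(\tilde j,\tilde s)|\le\beta^{\ell+1}/(1-\beta).$$

**Proof.** (1) Color the edges of the incidence graph properly with $2\Delta$ colors. Call a word in the colors reduced if consecutive letters differ. Each color $c$ acts as an involution on the reduced words of length at most $4\ell$: it deletes a final $c$ if there is one, and otherwise appends $c$ if the length allows. Let $\Lambda$ be the finite group generated by these involutions. A nonempty reduced word of length at most $4\ell$ moves the empty word, so it is not the identity of $\Lambda$.

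Lift each edge $\{i,j\}$ of color $c$ to the edges $\{(i,g),(j,gc)\}$, $g\in\Lambda$. The colors along a cycle of this cover form a reduced word equal to the identity. The cycle is therefore longer than $4\ell$.

(2) A component of the cover in (1) corresponds to a subgroup of some finite index $M$ in the fundamental group, which is finitely generated. The intersection of all subgroups of index $M$ is characteristic and has finite index. Every automorphism lifts to the corresponding cover, and the deck transformations are transitive on each fiber. The girth does not decrease.

(3) A loop or a multiple link would give a cycle of length at most four in the incidence graph. At most one lift of $j$ lies within incidence distance $2\ell$ of $\tilde s$. So the walks of length at most $\ell$ from $j$ to $s$ correspond bijectively to those from $\tilde j$ to $\tilde s$. In either graph, the longer walks have total weight at most $\beta^{\ell+1}/(1-\beta)$. ∎

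**Proposition 10.** *Suppose that all margins in the universal cover of such a scheme are at least $\delta_0>0$. Then there is a cover, with a number of sheets depending only on $\Delta$, $\beta$ and $\delta_0$, every component of which is a strongly connected strict equilibrium.*

**Proof.** Apply Lemma 9 with $2\beta^{\ell+1}/(1-\beta)<\delta_0$. In item 3, $s\to j$ if and only if $\tilde s\to\tilde j$. By (1), $G(\cdot,\tilde s)$ is $h(\cdot,\tilde s)$ times a factor at least one. Hence $G(\cdot,s)$ is strictly larger on out-neighbors than on non-neighbors. The same then holds for $h(\cdot,s)$, and Lemma 2 applies. ∎

### 5.3 The case of out-degree $m\ge3$

Put $k=m-1\ge2$. In a directed graph with out-degrees at most $m$, we say that a node of out-degree $d$ has $m-d$ *stubs*. A *defect* is a finite strongly connected graph of this kind with at least two stubs.

A *sparse tree* is made of defects and *ordinary* nodes, joined by undirected edges, in such a way that contracting each defect gives a tree. There is one edge for each stub, and there are $m$ edges at each ordinary node. The *spacing* is the least distance between two defects in the contracted tree. The *completion* of a defect is the sparse tree in which it is the only defect.

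For an edge $\{i,j\}$ of the tree, we call $h(i,j)$ the *signal* from $i$ to $j$. It depends only on the branch behind $i$, and
$$h(i,j)=\Big(m/\beta-\sum_{i'\in N_i\setminus\{j\}}h(i',i)\Big)^{-1}.\tag{6}$$
At $\beta=1$, a branch without defects sends the signal $1/k$. This is the smaller of the two fixed points $1/k$ and $1$ of $\varphi(q)=1/(k+1-kq)$.

**Lemma 11.** *For every finite family of defects there are $D$, $\beta_1<1$ and $\delta_0>0$ with the following property. Take $\beta\in[\beta_1,1]$ and a sparse tree with defects from the family and spacing at least $D$. Then a node has margin at least $\delta_0$, provided that the node in the same position in the completion of a nearest defect has positive margin at $\beta=1$.*

**Proof.** We first prove the following claim. *For every $\epsilon>0$ there is $d$ such that, if the spacing exceeds $d$ and $\beta$ is close enough to one, every branch with no defect within depth $d$ sends a signal within $\epsilon$ of $1/k$.*

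The signal leaving a node or a defect through an edge is a continuous increasing function of $\beta$ and of the signals entering through its other edges. The signals are the least nonnegative solution of these relations, since iterating from zero counts the walks confined to larger and larger depths. At $\beta=1$ the $d$-th iterate on the given branch is $\varphi^d(0)$, which tends to $1/k$. For fixed $d$, this iterate is continuous in $\beta$. This proves the lower bound.

For the upper bound we may take $\beta=1$. In a completion, each signal leaving the defect is less than one, because the walk can escape through another stub. After decreasing $\epsilon$, we can thus choose $q\in(1/k,1)$ such that entering signals at most $1/k+\epsilon$ produce leaving signals at most $q$. The sequence $\varphi^r(q)$ decreases to $1/k$. Take $d$ with $\varphi^d(q)\le1/k+\epsilon$. Assign to each branch the number $\varphi^r(q)$, where $r\in\{0,1,\dots,\infty\}$ is the depth of its nearest defect. If the spacing exceeds $d$, this is a supersolution, so it bounds the signals. The claim follows.

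Now fix $\epsilon$ with $1/k-\epsilon>(1/k+\epsilon)^2$, and the corresponding $d$. By (1), a node at distance more than $d+2$ from all defects has margin at least $1/k-\epsilon-(1/k+\epsilon)^2$.

The other nodes occupy finitely many positions relative to a defect. For such a node $s$, consider the ball of radius $d+5$ around the defect. By (1), the margin of $s$ is determined by the values $h(j,s)$ in this ball. These values solve a finite linear system, which is nonsingular because $s$ is reachable from every node. Its coefficients are continuous in $\beta$ and in the signals entering the ball. A second application of the claim, with a smaller $\epsilon$, makes the margin as close as we wish to its value in the completion at $\beta=1$. ∎

We use two defects. The first is the complete graph $K_m$, with one stub at each node. The second, $B_m$, has nodes $u,v,w$ and a set $W$ of $k$ further nodes. The set $W\cup\{w\}$ is complete, $\{u,v\}$ and $\{v,w\}$ are undirected edges, and $u\to w$ is a one-way link. Thus $u,v,w$ form one wing of the Butterfly. The nodes $u$ and $v$ have $k-1$ stubs each, every node of $W$ has one, and $w$ has none.

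**Lemma 12.** *At $\beta=1$, all nodes in the completions of $K_m$ and $B_m$ have positive margin, except $w$.*

**Proof.** In the completion of $B_m$, for distinct nodes $i,s$ of the defect,
$$(k+1-\sigma_i/k)\,h(i,s)=\sum_{j\in N_i\cap B_m}h(j,s),$$
where $\sigma_i$ is the number of stubs of $i$. Along the attached trees, values are multiplied by $1/k$ at each step. For $y\in W$ we find
$$\omega:=h(u,w)=h(v,w)=\frac{k}{k^2-k+1},\qquad \xi:=h(y,w)=\frac{k}{2k-1},$$
$$\zeta:=h(w,v)=\frac1{k+1-k\xi}=\frac{2k-1}{k^2+k-1}.$$
Put $\chi=(k+1)/(2k)$. For $k\ge2$ one checks that
$$\frac1k<\omega\le\frac2{k+1}<\chi,\qquad\frac1k<\xi<\chi,\qquad\xi\zeta<\frac1k<\zeta<\frac2{k+1}.$$

*Node $v$.* Its out-neighbors have values $1/k$, $\zeta$ and $h(u,v)=(1+\zeta)/(k+1/k)$. The last one lies between $1/k$ and $2/(k+1)$. The nodes of $W$ have value $\xi\zeta<1/k$. All other non-neighbors lie in the attached trees and have value less than $1/k$.

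*Node $u$.* Put $A=h(v,u)=1/(k+1/k-\zeta)$, so that $1/k<A<\chi$. The out-neighbors of $u$ have values $1/k$, $A$ and $\zeta A$. The non-neighbors have values at most $\max\{1/k^2,\,A/k,\,\xi\zeta A\}=A/k$, which is smaller than all three.

*A node $y\in W$.* Let $U=h(w,y)$, and let $U'$ be the value of the other nodes of $W$. Then
$$(k+2-\omega)U=1+U+(k-1)U'=(k+2-1/k)U'.$$
Hence $U'<U$. Substituting this back gives $\xi<U'<U<1/(2-\omega)\le\chi$. So the out-neighbors have values at least $1/k$. The nodes $u,v$ have value $\omega U<2\chi/(k+1)=1/k$, and the other non-neighbors also have value less than $1/k$.

*A node of $K_m$.* In the completion of $K_m$, its out-neighbors have values $\xi$ and $1/k$. Its non-neighbors have values at most $\xi/k$.

*Ordinary nodes.* In both completions, we have seen that every node $i$ with a stub satisfies
$$h(j,i)<\chi\quad\text{for all }j\ne i.\tag{7}$$
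Let $s$ be ordinary, and suppose that its neighbor $i$ in the direction of the defect satisfies (7). By (6),
$$\frac1{k+1}\le h(i,s)<\frac1{k+1-k\chi}=\frac2{k+1}.$$
The nodes $j$ behind $i$ have values $h(j,i)h(i,s)<\min\{1/k,\,h(i,s)\}$. The other out-neighbors of $s$ have value $1/k$, and the nodes behind them have values at most $1/k^2<1/(k+1)$. So $s$ has positive margin and satisfies (7). We conclude by induction on the distance from the defect. ∎

Node $w$ is indifferent between $u$ and $v$. We break this tie with distant cliques. In the completion of $B_m$, behind each stub of $v$ and of $W$, choose a node at distance $D_1$ and replace it by a copy of $K_m$. The result is the completion of a larger defect $B_m^*$, formed by $B_m$, these cliques, and the paths leading to them.

**Lemma 13.** *If $D_1$ is large, all nodes in the completion of $B_m^*$ have positive margin at $\beta=1$.*

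**Proof.** By Lemmas 11 and 12, only $w$ needs attention. The signals entering $u$ from outside $B_m$ equal $1/k$. Those entering $v$ and $W$ have a common value $r$. Since $K_m$ sends the signal $\zeta>1/k$, equation (6) gives $r>1/k$. By the claim in the proof of Lemma 11, $r\to1/k$ as $D_1\to\infty$.

Now $h(y,w)=1/(2-r)$ for $y\in W$, and
$$\Big(k+2-\frac{k-1}k\Big)h(u,w)=1+h(u,w)+h(v,w)=\big(k+2-(k-1)r\big)h(v,w).$$
Therefore
$$h(u,w)<h(v,w)<\frac1{k-(k-1)r}\le\frac1{2-r}.$$
The non-neighbors other than $u$ have values at most $r/(2-r)$. As $D_1\to\infty$, this tends to $\xi/k<1/k$, whereas $h(v,w)\to\omega>1/k$. ∎

**Proof of Theorem 3.** Fix $D_1$ as in Lemma 13, and let $D,\beta_1,\delta_0$ be given by Lemma 11 for $B_m^*$.

*The scheme.* Take a finite connected $m$-regular undirected graph of girth greater than $D+2D_1+4$. The construction in Lemma 9(1), applied to $K_{m+1}$, provides one. Delete a node whose removal leaves it connected. The remaining graph $Z$ has $m$ stubs, at mutual distance greater than $D+2D_1+2$.

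A *cell* consists of $B_m$ and three copies $Z_W,Z_v,Z_u$ of $Z$, joined by undirected edges as follows.

- The $m-1$ stubs of $W$ are joined to stubs of $Z_W$. The remaining stub of $Z_W$ is the *upper port*.
- The $m-2$ stubs of $v$ are joined to stubs of $Z_v$. The remaining two are joined to each other.
- The $m-2$ stubs of $u$ are joined to stubs of $Z_u$. The remaining two are the *lower ports*.

Behind each stub of $v$ and of $W$, we replace one node at distance $D_1$ by $K_m$. Let $N$ be the number of nodes of a cell. It depends only on $m$.

Arrange cells in two complete binary trees with levels $0,\dots,K$, joining the lower ports of each cell to the upper ports of its children. Join the upper ports of the two roots. At level $K$, join the two lower ports of each cell to each other.

We regard this graph as a scheme whose blocks are the copies of $B_m$, the inserted cliques, and the remaining undirected edges. A non-backtracking path between copies of $B_m$ must cross a copy of $Z$ between two stubs or go around one of its cycles. Hence the universal cover is a sparse tree with defects $B_m^*$ and spacing at least $D$. For $\beta\in[\beta_1,1)$, Proposition 10 applies with a number of sheets independent of $K$.

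*The drift.* On a cell of level $i$, define
$$\mu=3\cdot3^{-i}\ \text{ on }Z_W\cup W\cup\{w\},\qquad \mu=2\cdot3^{-i}\ \text{ on }Z_v\cup\{v\},\qquad \mu=3^{-i}\ \text{ on }Z_u\cup\{u\}.$$
Except for the links among $u,v,w$, every link is reciprocated and joins nodes of equal measure. The balance equations at $u$, $v$ and $w$ reduce to $2\cdot1=2$, $2\cdot2=1+3$ and $3=1+2$. So $\mu$ is invariant for $R$.

Let $V_i$ be the set of nodes of level at most $i$, and let $T_i^+$ be the return time to $V_i$. The formula of Kac (1947) for a finite irreducible chain states that $\sum_{j\in V_i}\mu_j\mathbb E_j[T_i^+]=\mu(V_K)$. Thus
$$\sum_{j\in V_i}\mu_j\,\mathbb E_j[T_i^+-1]=\mu(V_K\setminus V_i)\le12N(2/3)^i.$$
A node $j$ of level $i$ has $2^{i+1}$ symmetric copies, each of measure at least $3^{-i}$. Hence $\mathbb E_j[T_i^+]\le6N+1$.

From any node of level $i\ge1$, a path of at most $N$ steps leads through its cell and out of the upper port. So the walk observed only on $V_i$ reaches $V_{i-1}$ after at most $Nm^N$ steps on average. By the strong Markov property, the expected hitting time of $V_0$ from any node is at most $c_1K$, where $c_1=(6N+1)Nm^N$ depends only on $m$.

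Jensen's inequality now gives $\sum_{o\in V_0}G(j,o)\ge\beta^{c_1K}$ for every $j$. Since $|V_K|\ge2^K|V_0|$, some $o\in V_0$ satisfies
$$\sum_jG(j,o)\ge(2\beta^{c_1})^K.$$
Choose $\beta_0\in[\beta_1,1)$ with $\beta_0^{c_1}\ge2^{-\varepsilon/2}$, and let $\beta>\beta_0$. A component of the cover from Proposition 10 has $2^K\le n\le C2^K$ nodes, with $C$ independent of $K$. By (2), a lift of $o$ has centrality at least $(1-\beta)C^{-1}2^{-\varepsilon K/2}$. This exceeds $n^{-\varepsilon}$ for large $K$. ∎

### 5.4 The case of large out-degree

We now enlarge the wing of the Butterfly. For $a$ even, the *pump* $P(a,b)$ is the following block.

- Its *hubs* form an undirected complete bipartite graph with sides $X$ and $Y$ of size $a$.
- Each side is divided into pairs, and each pair is given $b$ *followers*, whose *parents* are the two members of the pair.
- A follower is joined to its parents by undirected edges. It has a one-way link to every hub on the side opposite to its parents.

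The pump has $2a$ hubs of out-degree $a+b$, and $ab$ followers of out-degree $a+2$.

**Definition 14.** Let $a\ge100$, $b\ge4a$ and $0\le z\le a/20$ be integers, with $a$ even. A scheme whose blocks are copies of $P(a,b)$ and complete graphs is *admissible* if all slots have out-degree at most $m/5$, and every node is of one of two kinds.

- A *hub* fills one hub slot, and otherwise only slots of complete graphs with at least $4a+2$ vertices. Its out-degree is $m$.
- A *follower* fills only follower slots and slots of complete graphs. Its out-degree is $m-z$.

Links leaving hubs have weight $t$. Links leaving followers have weight $t'=t/(1-zt)$.

For $z=0$ these are the usual weights. The case $z>0$ is needed only for Theorem 7(2). The weights leaving a node always add up to at most $\beta$, so (1) and Lemma 9 remain valid. Put $\alpha=at$. Since $5a\le a+b\le m/5$, we have $100t\le\alpha\le1/25$.

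**Lemma 15.** *In the universal cover of an admissible scheme, for every $\beta\in(0,1)$:*

1. *All $i\ne s$ satisfy $h(i,s)\le H:=4t/3$.*
2. *For a hub $w$, non-neighbors have value at most $t(1+\alpha/2)$. The followers having $w$ as a parent have values in $[t(1+\alpha),\,t(1+2\alpha)]$. The other out-neighbors have value at least $t(1+4\alpha)$.*
3. *For a follower $s$, non-neighbors have value at most $2t^2(1+2\alpha)$, and out-neighbors have value at least $2t^2(1+4\alpha)$.*

*In particular, all margins are at least $4\alpha t^2$.*

**Proof.** (1) We use induction on an upper bound for the length of the walks. At most $m/5$ out-neighbors of $i$ lie in the block leading towards $s$, and at most one of them is $s$. From any other out-neighbor, a walk must return to $i$ before reaching $s$. The inductive step is therefore
$$t'(1+mH/5)+\beta H^2\le\tfrac{500}{499}\cdot\tfrac{19}{15}\,t+\tfrac{16}9t^2\le H.$$

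By (1) of Section 3, a node sharing no block with $s$ has value at most $H^2<2t^2$. If $i\ne s$ lie in a common block $B$, the excursions from $i$ into its other blocks have total weight at most $H$. Hence
$$h(i,s)\le\tau\sum_{j\in N_i\cap B}h(j,s),\qquad\tau:=t(1+\alpha/10),\tag{8}$$
because $t'/(1-H)\le t/(1-(z+2)t)\le t/(1-0.07\alpha)\le\tau$. Note that $\tau m/5\le0.201$.

(2) Say $w\in X$. A node of $Y$ links to $w$ and to $b\ge4a$ other in-neighbors of $w$. A node sharing a complete block with $w$ links to $w$ and to at least $4a$ other in-neighbors. Both have value at least $t(1+4\alpha)$.

A follower of $w$ links to $w$ and to all of $Y$, so its value is at least $t(1+\alpha)$. By (8), its value is at most $\tau(1+(a+1)H)\le t(1+2\alpha)$.

The other nodes of $X$, and the followers of the other pairs of $X$, do not link to $w$. Their values are at most $\tau mH/5\le0.27t$. It follows that a follower with parents in $Y$ has value at most
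$$\tau(1+0.27at+2H)\le t(1+0.1\alpha)(1+0.3\alpha)\le t(1+\alpha/2).$$

(3) The parents of $s$, and the nodes sharing a complete block with $s$, have value at least $t$. Consider a pump $B$ containing $s$, in which its parents are $w,w'\in X$. A node of $Y$ has two walks of length two and $2b$ walks of length three to $s$ through these parents. So its value is at least $2t^2(1+4\alpha)$.

Put $\sigma=h(w,s)+h(w',s)$, and let $\nu$ be the largest value on $B\setminus\{s,w,w'\}$. Within $B$, only $w$ and $w'$ link to $s$. So (8) gives $\nu\le\tau(\sigma+m\nu/5)$, and therefore
$$\nu\le H\sigma\le2H^2<4t^2,\qquad\sigma\le2\tau(1+m\nu/5)\le2\tau(1+t).$$
The other nodes of $X$ link to none of $s,w,w'$, so their values are at most $\tau m\nu/5<t^2$. The other followers in $B$ have values at most
$$\tau\sigma\big(1+(a+2)H\big)\le2t^2(1+0.1\alpha)^2(1+0.01\alpha)(1+1.36\alpha)\le2t^2(1+2\alpha).\qquad∎$$

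A *$q$-bundle* consists of $q$ copies of $P(a,b)$ in which corresponding follower slots are filled by the same node. It has $2aq$ hubs, and $ab$ followers of out-degree $q(a+2)$.

**Proof of Theorem 5.** Fix an integer $L\ge5$ with $(L-1)/(L+1)>p$, and put $q=6(L+1)$. Error terms below depend only on $L$. Choose an even $a=\frac{Lm}{(L+1)q}+O(1)$, and set
$$e=m-q(a+2),\qquad b=m-Le-a,\qquad r=\lfloor e/L\rfloor,\qquad\rho=\left\lfloor\frac{br}{2qL(e+1-r)}\right\rfloor.$$
Both $e$ and $a+b$ equal $m/(L+1)+O(1)$. For large $m$ they lie between $6a$ and $m/5$. Moreover $\rho\ge c^2m\ge2$ for some $c>0$ depending only on $L$.

Put $N=2aqr(e+1)$. For $i=0,\dots,K$, take disjoint $q$-bundles whose hubs form a set $\mathcal H_i$ of size $N\rho^i$. Call the set of their followers $\mathcal F_{i+1}$, so that $|\mathcal F_{i+1}|=|\mathcal H_i|\,b/(2q)$. We add complete blocks on $e+1$ nodes as follows.

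- Divide $\mathcal H_0$ into groups of size $e+1$, and put $L$ blocks on each group.
- For $i\ge1$, divide $\mathcal H_i$ into groups of size $r$. Put each group in $L$ blocks, each completed by $e+1-r$ previously unused nodes of $\mathcal F_i$. By the choice of $\rho$, there are enough of them.
- Divide the unused nodes of each $\mathcal F_i$ into blocks. By the choice of $N$, their number is a multiple of $e+1$.

Every hub lies in $L$ complete blocks and every follower in one. The scheme is admissible with $z=0$. By Lemma 15, Proposition 10 applies with a number of sheets independent of $K$.

For $i\ge1$, the walk moves from any node of $\mathcal H_i$ to $\mathcal F_i$ with probability $L(e+1-r)/m$. It moves from any node of $\mathcal F_i$ to $\mathcal H_{i-1}$ with probability $q(a+2)/m$. These probabilities tend to $(L-1)/(L+1)$ and $L/(L+1)$, so both exceed $p$ for large $m$. Summing over the starting points in $\mathcal H_K$, we find $w\in\mathcal H_0$ with
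$$S_{2K}(w)\ge(p^2\rho)^K.$$

Take a component of the cover containing a lift of $w$. Its size satisfies $(p^2\rho)^K\le n\le C\rho^K$, with $C$ independent of $K$. In particular $n\to\infty$ with $K$. Since $\sqrt\rho\ge c\sqrt m$, we have $p^2\beta^2\ge\rho^{-\gamma}$. By (2),
$$n\pi_{\max}\ge(1-\beta)(p^2\beta^2\rho)^K\ge(1-\beta)\rho^{K(1-\gamma)}\ge(1-\beta)(n/C)^{1-\gamma}.\qquad∎$$

**Proof of Corollary 6.** Theorem 4 gives $\gamma(\beta,m)\ge\min\{1,\ \log(1/\beta)/\log\lambda\}$. Theorem 5 gives $\limsup_{m\to\infty}\gamma(\beta,m)\log m\le2\log(1/(p\beta))$ for every $p<1$. This proves item 1.

If $\beta\le1/(7\sqrt m)$, then $\beta\lambda\le1/2$, and Theorem 4 applies with $\gamma=1$. For the last assertion, use Theorem 5 with $p=1/2$ and take $C=\max\{2/c,\sqrt{m_0}\}$. ∎

**Proof of items 1 and 2 of Theorem 7.** Put $e=\lfloor m/6\rfloor$ and $b=m-5e-a$, where the even integer $a\le m/36$ is chosen below. Take $e+1$ copies of a $36$-bundle. For each hub position, put five complete blocks on the $e+1$ hubs in that position. Call this connected scheme $\mathcal S$. Its hubs have out-degree $m$, and its followers have out-degree $36(a+2)$. For large $m$ we have $b\ge4a$, $e\ge4a+1$ and $a+b\le m/5$.

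(1) Let $a$ be the largest even integer with $36(a+2)<m$, and put $f=m-36(a+2)\le72$. Take $f+1$ copies of $\mathcal S$, and join corresponding followers by a complete block. The result is connected and admissible with $z=0$. By Lemma 15 and Proposition 10, it has a connected cover that is a strict equilibrium.

In this cover the ratio of hubs to followers is $72/b$, and each follower has $72+f\le144$ reciprocated out-links. The fraction of reciprocated links is thus at most $72/b+144/m=O(1/m)$.

(2) Choose an even $a=40m/1441+O(1)$, so that $z:=m-36(a+2)=a/40+O(1)$. For large $m$, the scheme $\mathcal S$ is admissible with this $z$. Take a cover as in Lemma 9(2), with $\beta^{\ell+1}/(1-\beta)<\alpha t^2$. It has the following three properties.

- By Lemma 9(3), the strict orderings between the classes of nodes in items 2 and 3 of Lemma 15 persist.
- The non-neighbors of a follower $s$ have value less than $t$. Indeed, $G(\tilde s,\tilde s)\le1/(1-H)<2$, so $h(j,s)\le G(j,s)\le7t^2$.
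- The $b$ followers of a hub $w$ have exactly the same value for $w$. Indeed, exchanging two followers of one pair is an automorphism of $\mathcal S$ that fixes all hubs. Its lift fixing $w$ fixes the unique pump at $w$, and exchanges the corresponding followers there.

Now give every follower $s$ of the cover $z$ *twins*. Node $s$ and its twins form a complete graph, which we call the *wing* of $s$. Every twin also links to all the hubs to which $s$ links. No other links are added. The new graph is strongly connected and has out-degree $m$. We give all its links the weight $t$.

For a target outside a wing, the members of the wing have a common value $x$. It satisfies $x=t(zx+\Sigma)$, where $\Sigma$ is the sum of the values of their hubs. Thus $x=t'\Sigma$. Moreover, a wing can be entered only through its original follower. By uniqueness of the solution of the linear equations for $h$, when the target is a hub or an original follower, the nodes of the cover keep their values. Twins outside the wing of the target take the value of their original.

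We check that all margins are nonnegative. For a hub, the least valuable out-neighbors are its own followers. They tie with each other and with their twins, and all other non-neighbors are worse. For an original follower $s$, its hubs are better than all non-neighbors, and so are its twins, whose value is at least $t$. For a twin $s'$ of $s$, we have $h(j,s')=h(j,s)h(s,s')$ for all $j$ outside the wing, so the same comparisons hold. By Lemma 2, the graph is an equilibrium.

Each hub receives a link from every member of the $ab/2$ wings whose parents lie on the opposite side of its pump. Its in-degree is therefore at least $ab(z+1)/2\ge cm^3$. ∎

## 6. Conclusion

We have studied how unevenly centrality can be divided among identical players in a strongly connected equilibrium. The equality that holds in large equilibria for $m\le2$ fails by a factor $n^{1-\varepsilon}$ for every $m\ge3$, when $\beta$ is close to one. For large $m$ we have determined the asymptotic exponent of the largest centrality at fixed $\beta$, the order of the critical discount factor, and the extremal orders of in-degree and reciprocity.

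Several questions remain open. We do not know the critical discount factor for any particular $m\ge3$. We also do not know whether the factor $1/(1-\beta)$ in the in-degree bound is needed, or whether strict equilibria can have in-degrees of order $m^3$. Finally, our results concern the worst case. The strict equilibria constructed here are absorbing for the best response dynamics, but we make no claim about the probability of reaching them from a random configuration.
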